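# The Price of Safe Self-Tuning: Contextual Bandits when Covariates Respond and Rewards May Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

After a long run, a contextual bandit can pass through a shift in the distribution of contexts with far less regret than a fresh learner, without being told when the shift occurs (Suk and Kpotufe, 2021). That guarantee assumes the rewards have not changed. We determine how much of it survives if the policy must also be *safe*, meaning that it matches a restart at the change point whenever the rewards have changed.

The answer depends on what the contexts respond to. For Lipschitz rewards in dimension $d$ and margin exponent $\alpha\le d$, a restart has regret $n_Q^{(1+d)/(2+\alpha+d)}$ over $n_Q$ rounds. After a long past with unchanged rewards, the best safe policy has regret $n_Q^{(1+\max\{\alpha,\nu\})/(2+\alpha+d)}$, up to logarithmic factors. Here $\nu=0$ for exogenous contexts, $\nu=\max\{d/2,\,d-2\}$ for contexts that respond to past actions, and $\nu=d$ for contexts that also respond to past rewards. In each case we obtain the whole trade-off between the two regrets.

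## 1 Introduction

In a contextual bandit, a learner sees a context, such as a patient's record, chooses an action, and observes the reward of that action alone. The population supplying the contexts seldom stays the same. Suk and Kpotufe (2021) showed that this need not be costly when rewards are Lipschitz. Their procedure carries its experience across a *covariate shift* of unknown time and size, and its regret after the shift decreases with the length of the past.

A learner who sees a new population can rarely be sure that the rewards are the old ones. In their closing remark, Suk and Kpotufe observe that their procedure tolerates reward changes below its estimation error, and they leave larger changes open. We ask how far their guarantee can be extended in this direction.

**Statistical Goals.** We follow two quantities over the $n_Q$ rounds after an unknown change point. The first, $R_0$, is the worst regret when only the contexts shift. The second, $R_1$, is the worst regret when the rewards may change too. A policy is *safe* if $R_1$ has the order achieved by a restart at the change point. The *price of safety* is the smallest $R_0$ that a safe policy can attain, however long its past.

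**Capturing feedback.** Populations also move in response to the learner. Customers leave after poor recommendations, and doctors refer different patients after a run of successes. When rewards are fixed, such feedback does not change the rates. Once rewards may shift, it determines them. With no margin condition, a restart has regret $n_Q^{(1+d)/(2+d)}$, and the price of safety is as follows.

| Contexts respond to | Price of safety |
|---|---|
| nothing | $n_Q^{1/(2+d)}$ |
| past actions | $n_Q^{1/2}$ if $d\le4$, and $n_Q^{(d-1)/(2+d)}$ if $d\ge4$ |
| past actions and rewards | $n_Q^{(1+d)/(2+d)}$ |

In the first two rows a safe policy still gains a polynomial factor from its past. In the last row it gains nothing, even if it is given the old rewards and the change point.

**Other Related Work.** Cai, Cai and Li (2024) obtain sharp transfer rates from offline bandit data, again with unchanged rewards. Suk and Kpotufe (2023) adapt to an unknown number of reward shifts, for exogenous contexts with a near-uniform density. They bound the total regret, which does not control the regret in a short period after a long past.

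For finitely many arms and no contexts, the known results are negative. Favoring one arm has a steep cost on the others (Lattimore, 2015). Offline data of unknown bias cannot safely improve on UCB (Cheung and Lyu, 2024). Optimal regret on every interval is unattainable (Garivier and Moulines, 2011; Daniely, Gonen and Shalev-Shwartz, 2015). Setting $d=0$ in the table is consistent with these results, since all three rows then equal the restart rate.

Marinov and Zimmert (2021) rule out adaptation to the number of switches, using an adversary that ends a phase after a quota of pulls. Our attrition rule is in that spirit, although our rewards are fixed in advance. Populations that respond to decisions are the subject of performative prediction (Perdomo et al., 2020). We credit individual techniques in Section 4.

Section 2 gives the model and Section 3 the results. Section 4 presents the algorithm and the main ideas. Full proofs are in the appendices.

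## 2 Setup

### 2.1 Bandits with Covariate and Reward Shifts

There are $K$ arms and $n$ rounds. In round $t$ the policy sees $X_t\in[0,1]^D$, picks an arm $\pi_t$, possibly at random, and observes the coordinate $Y_t^{\pi_t}$ of a reward vector $Y_t\in[0,1]^K$. Given $X_t$, the vector $Y_t$ is independent of the past and of the policy's randomness.

Up to an unknown change point $n_P$, the contexts are i.i.d. from $P$ and $\mathbb E[Y_t\mid X_t]=f(X_t)$. Afterwards $X_t$ is drawn from $Q_t$ and $\mathbb E[Y_t\mid X_t]=g(X_t)$. The functions $f,g$ and the time $n_P$ are fixed before play begins.

**Definition 1 (Feedback models).** The shift is

- *exogenous* if every $Q_t$ is fixed in advance, and then we set $\nu=0$;
- *action-driven* if $Q_t$ is a function of past contexts and actions, and then $\nu=\max\{d/2,\,d-2\}$;
- *outcome-driven* if $Q_t$ may also depend on past observed rewards, and then $\nu=d$.

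Here $d$ is the dimension in Assumption 3 below. Each model contains the previous one. The setting of Suk and Kpotufe (2021) is the case $Q_t\equiv Q$ and $g=f$.

**Definition 2 (Post-shift regret).** For the window $\mathcal W=\{n_P+1,\dots,n_P+n_Q\}\subseteq[n]$, let
$$\mathbf R^Q(\pi)=\sum_{t\in\mathcal W}\Big(\max_i g^i(X_t)-g^{\pi_t}(X_t)\Big).$$

### 2.2 Nonparametric Setting

We use the conditions of Suk and Kpotufe (2021), imposed on $Q_t$ for every $t>n_P$ and every history. For $r\in\{1,\frac12,\frac14,\dots\}$, let $T_r$ be the partition of $[0,1]^D$ into dyadic *bins* of side $r$, and let $T_r(x)$ be the bin containing $x$.

**Assumption 1 (Lipschitz rewards).** Every $f^i$ and $g^i$ is $1$-Lipschitz for $\|\cdot\|_\infty$.

**Assumption 2 (Margin).** Let $\operatorname{gap}(x)$ be the least positive value of $\max_jg^j(x)-g^i(x)$ over $i$, or $\infty$ if there is none. Then $Q_t(\operatorname{gap}\le z)\le C_\alpha z^\alpha$ for all $z>0$.

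**Assumption 3 (Box dimension).** All $Q_t$ are carried by a fixed set $\mathcal X$ that meets at most $C_dr^{-d}$ bins of each $T_r$, where $d\ge1$.

**Assumption 4 (Transfer exponent).** $Q_t(B)\le C_\gamma r^{-\gamma}P(B)$ for every $r$ and every $B\in T_r$. The value $\gamma=\infty$ means that nothing is assumed.

The last condition is the dyadic form of one due to Kpotufe and Martinet (2018). Two rates recur:
$$F=n_Q^{\frac{1+d}{2+\alpha+d}},\qquad \Psi(n_P)=\min\Big\{F,\ n_Q\,n_P^{-\frac{1+\alpha}{2+\alpha+d+\gamma}}\Big\}.$$
The first is the regret of a restart. The second is the rate that Suk and Kpotufe obtain when $g=f$.

The symbol $\lesssim$ hides constants depending on $K$ and on the parameters of the assumptions. The symbol $\tilde O$ also hides powers of $\log n$.

**Definition 3 (The two risks).** Fix a feedback model, the parameters above, and $n_0,n_Q$ with $n_0+2n_Q\le n$. Let $R_1(\pi)$ be the supremum of $\mathbb E\,\mathbf R^Q(\pi)$ over environments with $n_0\le n_P\le n-n_Q$. Let $R_0(\pi)$ be the same supremum restricted to $g=f$.

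## 3 Results Overview

Our first result limits what any policy can achieve.

**Theorem 1 (Lower bound).** *Let $K=2$ and $D=d$, and let $C_\alpha,C_d,C_\gamma$ exceed constants depending only on $\alpha,d$. In the outcome-driven model, suppose $\gamma\ge(1-\alpha)/2$. There is $c=c(\alpha,d)>0$ such that, in each model and for all $n_0\ge 0$, $n_Q\ge1$ and $b\ge1$, every policy with $R_0(\pi)\le b$ satisfies*
$$R_1(\pi)\ \ge\ c\Big(F+n_Q\,b^{-\frac{1+\alpha}{1+\alpha\vee\nu}}\Big).$$

The matching procedure is Algorithm 1 of Section 4. Its parameter $\eta$ is roughly the regret per round that it spends on checking old conclusions.

**Theorem 2 (Upper bound).** *Run Algorithm 1 with $\eta\in(0,1]$ in any of the three models. In the action-driven model, suppose $\gamma<\infty$ and $n_P\ge\eta^{-(2+d+\gamma)}$. Then for every $n_Q$,*
$$\mathbb E\,\mathbf R^Q=\tilde O\big(1+\Psi(n_P)+n_Q\eta\big)\qquad\text{if }g=f,$$
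$$\mathbb E\,\mathbf R^Q=\tilde O\Big(F+n_Q\eta+n_Q\,(n_Q\eta)^{-\frac{1+\alpha}{1+\alpha\vee\nu}}\Big)\qquad\text{for every }g.$$

Take $\eta=b/n_Q$ with $1\vee\Psi(n_0)\le b\le F$. Under their stated conditions, the two theorems then match up to logarithmic factors. This range of $b$ runs from the rate of Suk and Kpotufe to the restart rate.

**Corollary 1 (Price of safety).** *Let $\alpha\le d$ and*
$$b^*=n_Q^{\frac{1+\alpha\vee\nu}{2+\alpha+d}}.$$
*Under the conditions of Theorem 2, the choice $\eta=b^*/n_Q$ gives $R_1=\tilde O(F)$ and $R_0=\tilde O(\Psi(n_0)+b^*)$. Under the conditions of Theorem 1, every policy with $R_1\le\Lambda F$ has*
$$1\vee R_0\ge(c/\Lambda)^{\frac{1+\alpha\vee\nu}{1+\alpha}}\,b^*.$$

Both parts follow from $b^*\le F$ and $n_Q(b^*)^{-(1+\alpha)/(1+\alpha\vee\nu)}=F$.

**Remark 1 (Some safety is free).** In the exogenous model, take $\eta=n^{-(1+\alpha)/(2+\alpha+d)}$. Then $n_Q\eta\le\Psi(n_P)$, so the rate of Suk and Kpotufe for this $(\alpha,d)$ is kept for all $n_P,n_Q,\gamma$. The same policy also matches a restart after an arbitrary reward shift, on every window with $n_Q\ge n^{(1+\alpha)/(1+d)}$.

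**Remark 2 (The hard shifts are mild).** In all our examples $P$ is uniform. In the action-driven example, $dQ_t/dP$ is bounded by a constant. The same holds in the outcome-driven example when $\alpha\ge1$. These shifts have $\gamma=0$, the most favorable value when rewards are fixed.

**Remark 3 (Scope).** The algorithm never uses $n_P$ or $\gamma$. It is given $n$, $\eta$, the feedback model and $\alpha\wedge\nu$; the last equals $0$ for exogenous shifts. We treat $K$ as a constant. Two ranges remain open:

- outcome-driven shifts with $\gamma<(1-\alpha)/2$;
- action-driven shifts with $\alpha>0$, when the past is long enough for $\Psi(n_P)\le n_Q\eta$ but shorter than Theorem 2 requires. For $\alpha=0$ and $n_Q\eta<F$, these two conditions coincide.

## 4 Algorithms and Analysis Overview

### 4.1 Algorithm Overview

The learner is an elimination tree in the style of Perchet and Rigollet (2013) and Suk and Kpotufe (2021). On top of it, old estimates are audited at random. Random re-exploration is a standard tool for changing rewards (Auer, Gajane and Ortner, 2019; Suk and Kpotufe, 2023). Here each bin schedules its audits by counting its own visits.

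Set
$$\ell=\log(2n),\qquad \mathcal R=\{2^{-k}:0\le k\le\lceil\log_2n\rceil\},$$
$$m(v)=\lceil2\ell/v^2\rceil,\qquad p_r=\min\{1,\ \eta\,r^{-1-\alpha\wedge\nu}\}.$$
Each *level* $r\in\mathcal R$ has a *resolution* $v_r$. In the action-driven model, $v_r$ is the largest power of two not exceeding $\min\{r,\sqrt{r\eta}\}$. In the other models $v_r=r$.

**Definition 4 (Records).** For each level $r$, arm $i$ and bin of $T_{v_r}$, we keep a list of rewards called a *record*. It is *complete* once it has $m(v_r)$ entries, and it is then frozen. For $x$ in its bin, $\hat f_r^i(x)$ denotes its mean.

**Definition 5 (Descent).** At time $t$ and context $x$, start with $r=1$ and $I_1(x)=[K]$. If all arms of $I_r(x)$ have complete level-$r$ records at $x$, continue to level $r/2$ with
$$I_{r/2}(x)=\Big\{i\in I_r(x):\ \hat f^i_r(x)\ge\max_{j\in I_r(x)}\hat f_r^j(x)-28r\Big\}.$$
Otherwise stop and set $\rho_t(x)=r$. The first arm of $I_r(x)$ with an incomplete record is the *default arm*.

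Records at the finest level are never complete, so the descent always stops. A *unit* of level $r$ is a pair $(B,i)\in T_r\times[K]$.

> **Algorithm 1 (Audited elimination).** In round $t$, run the descent at $X_t$ and toss a fair coin.
>
> 1. On heads, play the default arm and append its reward to its incomplete record.
> 2. On tails, draw $(r,i)$ uniformly from $\mathcal R\times[K]$.
>    - If $r>\rho_t(X_t)$ and $i\in I_r(X_t)$, the round is a *tick* of the unit $(T_r(X_t),i)$.
>    - If the round is a *flagged* tick, play $i$. This is an *audit*, with residual $Z_t=Y_t^i-\hat f_r^i(X_t)$.
>    - In all other cases, play the default arm and discard the reward.
> 3. If the *test* fires, raise an *alarm*: erase all records, and continue with $v_r=r$ and $p_r=0$.

**Flags.** In the exogenous model, the ticks of each level-$r$ unit are cut into consecutive *blocks* of $m(r)$. Each block is flagged as a whole, independently with probability $p_r$. In the other models, each tick is flagged independently with probability $p_r$.

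**Mean test (exogenous and outcome-driven models).** Cut the audits of each level-$r$ unit into consecutive *groups* of $m(r)$. The test fires when a complete group has mean residual exceeding $4r$ in absolute value.

**Pair test (action-driven model).** For a level $r$ and rounds $s\le t$, take the level-$r$ audits in rounds $s,\dots,t$ whose records were complete before round $s$. Suppose there are $A$ of them, spread over $N$ units, with $n_u\ge1$ in unit $u$. Put
$$S=\sum_u\frac1{n_u}\sum_{k\ne k'\text{ in }u}Z_kZ_{k'},$$
where the inner sum is over ordered pairs. The test fires at time $t$ if
$$S>5v_r^2A+\kappa\ell\sqrt N\tag{1}$$
for some $r$ and $s$. Here $\kappa$ is the universal constant of Lemma 3. This statistic is a regression analogue of the one used for distribution testing by Chan, Diakonikolas, Valiant and Valiant (2014).

### 4.2 Outline of the Proofs

Suppose that on a constant fraction of $N\asymp r^{-d}$ bins, an arm that was worse by $r$ becomes better by $r$. The exponent $\nu$ arises because noticing this takes about $r^{-2-\nu}$ pulls. Each of those pulls costs $r$ if nothing has changed.

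**• Exogenous contexts: $r^{-2}$ pulls.** It suffices to audit a few random bins thoroughly. The contexts cannot avoid them.

**• Action-driven contexts: $\max\{\sqrt N/r^2,\ N\}$ pulls.** A bin can now leave the population once it has been tested a few times, so the learner must pool weak evidence across bins. This gives the $\sqrt N$ rate of goodness-of-fit testing (Ingster and Suslina, 2003; Paninski, 2008). If bins leave after a single pull, a change of random sign leaves no evidence at all, and the learner must spend order $N$ pulls. The two costs cross at $d=4$.

**• Outcome-driven contexts: $N/r^2$ pulls.** Within each bin, the contexts move one step after a success and one step back after a failure, as in the up-and-down design of Dixon and Mood (1948). Under the old rewards their position is a simple random walk. We build two Lipschitz changes under which it is one of two Doob transforms of that walk. Their average is the simple random walk again, so the change is exactly invisible.

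**• From detection to regret.** In the upper bound, each round is charged to the coarsest level at which a record is missing, wrong or under audit. The margin condition and the detection costs above bound these charges. For the pair test, the old estimates must be more accurate than the change being sought, which is why the resolution $v_r$ is finer in that model.

## Appendix A. Proof of Theorem 1

The claimed bound decreases in $b$, so we may take $b=1\vee R_0(\pi)$. Throughout, $P$ is uniform on $[0,1]^d$ and rewards are Bernoulli. Unless stated otherwise, $n_P=n_0$.

### A.1 Rewards and context distributions

Let $M$ be a positive multiple of $8$, and set
$$\delta=\frac1{12M},\qquad w=\delta^\alpha,\qquad\theta=\frac1{2M^2}.$$
The old rewards are
$$f^1(x)=\tfrac12+\delta+\tfrac12\big(x_1-\tfrac12\big)_+,\qquad f^2(x)=\tfrac12.$$

Call $\{x_1\ge3/4\}$ the *easy region*. Tile $\{x_1\le1/2\}$ by $N=\frac12(M/4)^d$ cubic *cells* of side $4/M$. The *core* of a cell is the concentric cube of side $2/M$. For an integer $|j|<M$, *slab $j$* consists of the points of the core whose first coordinate, measured from the center, lies in $[2j\theta,(2j+1)\theta]$.

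For signs $\sigma=(\sigma_C)$ indexed by cells, we use two perturbations:
$$\text{flat:}\quad h_\sigma=\frac{\sigma_C}{4M}\ \text{ on the core of }C,$$
$$\text{staircase:}\quad h_\sigma=\frac{\sigma_C}{2(2M+\sigma_Cj)}\ \text{ on slab $j$ of }C.$$
On these sets, $\sigma_Ch_\sigma\in[2\delta,1/(2M)]$ in both cases. We also put $h_\sigma=0$ on $\{x_1\ge1/2\}$.

Call a distribution *admissible* if it has one of two forms:

- It is uniform on the easy region.
- It spreads mass $1-w$ uniformly on the easy region, and splits mass $w$ equally among at least $N/2$ cells. Within each of those cells it is uniform on the core (flat case) or on one slab (staircase case).

**Lemma 1.** *Each $h_\sigma$ extends to a $1$-Lipschitz function on $[0,1]^d$ bounded by $1/(2M)$. Put $g_\sigma=(f^1,f^2+h_\sigma)$. Admissible distributions satisfy Assumptions 2–4 both for $g=f$ and for $g=g_\sigma$. The transfer exponent is $0$ in the flat case and $\gamma_0=(1-\alpha)_+/2$ in the staircase case.*

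*Proof.* We first check the Lipschitz condition where $h_\sigma$ has been defined.

- Distinct cores are at distance at least $2/M$, and their values differ by at most $1/M$.
- Each core is at distance at least $1/M$ from $\{x_1\ge1/2\}$.
- Slabs $j\neq j'$ of one core are at distance at least $|j-j'|\theta$, and their values differ by at most $|j-j'|/(2M^2)=|j-j'|\theta$.

McShane's extension, clipped to $[-1/(2M),1/(2M)]$, gives the first claim.

On the support of an admissible distribution, the gap is at least $\delta$ in the cells and at least $1/8$ in the easy region. The cells have total mass at most $\delta^\alpha$. So Assumption 2 holds with $C_\alpha=8^\alpha$. Assumption 3 holds with $\mathcal X=[0,1]^d$.

Each cell has mass $\lesssim wM^{-d}$. In the flat case the density is therefore bounded. In the staircase case, a bin of side $r\ge4/M$ has mass $\lesssim r^d$. A smaller bin meets $O(1)$ cells, and from each it receives mass
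$$\lesssim\ wM^{-d}\,\frac{(r\wedge\theta)\,r^{d-1}}{\theta M^{-(d-1)}}=\frac wM\cdot\frac{r^d}{r\vee\theta}.$$
Since $w/M\lesssim\theta^{(1+\alpha)/2}\le(r\vee\theta)^{1-\gamma_0}$, this is $\lesssim r^{d-\gamma_0}$. Finally, $P(B)=r^d$. ∎

### A.2 Two bounds for exogenous contexts

These are versions of classical arguments (Audibert and Tsybakov, 2007; Garivier and Moulines, 2011). They apply in all three models.

**Relearning.** Use the flat perturbation with uniformly random $\sigma$. Let every $Q_t$ be the admissible distribution that uses all $N$ cells.

The Bernoulli laws with means $\frac12\pm\frac1{4M}$ have KL divergence at most $2/M^2$. Flipping one sign therefore changes the law of the history by at most $2wn_Q/(NM^2)$ in KL divergence. Take the least $M$ that makes this at most $1/2$. Then $M\lesssim n_Q^{1/(2+\alpha+d)}$, and Pinsker's inequality bounds the total variation by $1/2$.

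The context $X_t$ is independent of $\sigma$ and of the past. So, given that $X_t$ lies in a core, the policy plays the worse arm with probability at least $1/4$. Hence
$$R_1\ge n_Qw\delta/4\gtrsim F.\tag{2}$$
Since $R_1\ge R_0$ and $F\ge1$, we also have
$$R_1\gtrsim b.\tag{3}$$

**The unknown change point.** Let $Q_t=P$, and use the constant rewards $(\frac12,\frac14)$ throughout. In the $n_Q$ rounds after $n_0$, arm 2 is pulled at most $4b$ times in expectation. These rounds contain $\lceil8b\rceil$ disjoint intervals of length $\lfloor n_Q/\lceil8b\rceil\rfloor$. In one of them, arm 2 is never pulled with probability at least $1/2$.

Move the change point to just before that interval, and let $g=(\frac12,\frac34)$. The probability of no pull in the interval is unchanged. Thus $R_1\ge\frac18\lfloor n_Q/\lceil8b\rceil\rfloor$. With (3), this gives
$$R_1\gtrsim n_Q/b.\tag{4}$$

### A.3 The two feedback rules

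A *probe* is a pull of arm 2, during the window, at a context lying in a cell. All cells are active at the change point. The distribution $Q_t$ is the admissible one that uses exactly the active cells. Cells retire according to one of two rules.

**Attrition rule (action-driven, flat perturbation).** A cell retires after it has received
$$k=\max\{1,\lfloor M^2/\sqrt N\rfloor\}$$
probes.

**Up-and-down rule (outcome-driven, staircase perturbation).** Each cell $C$ has a position $j_C$, initially $0$, and its contexts are drawn from slab $j_C$. A probe in $C$ increases $j_C$ by one if the reward is $1$, and decreases it by one otherwise. The cell retires when $|j_C|=M$. For this rule we set $k=M^2$.

Both rules *shut down* once at least $N/8$ cells have retired, or $J=\lceil16b/\delta\rceil$ probes have been made. From then on, $Q_t$ is uniform on the easy region.

Every $Q_t$ is admissible. Neither rule depends on $\sigma$, or on whether the rewards changed. In both cases
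$$kN\gtrsim M^{2+\nu}.\tag{5}$$
For attrition, this follows from $kN\ge\max\{N,M^2\sqrt N/2\}$ and $N\asymp M^d$.

Let $\mathbb P_0$ be the law of the observed history up to the end of the window when $g=f$. Let $\bar{\mathbb P}$ be the law when $g=g_\sigma$, averaged over uniform $\sigma$.

**Lemma 2.** *For both rules,*
$$\mathbb E_0[\text{number of retired cells}]\le\mathbb E_0[\text{number of probes}]/k.$$
*For attrition, $\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)\le1/8$. For the up-and-down rule, $\bar{\mathbb P}=\mathbb P_0$.*

*Proof.* *Attrition.* The first claim holds on every path. For the second, draw in advance an $N\times k$ table containing the rewards of successive probes in each cell. The history is a function of this table and of independent randomness. Neither that function nor the law of the randomness depends on the hypothesis. It therefore suffices to compare the two laws of the table. Their $\chi^2$-divergence satisfies
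$$1+\chi^2=\left[\frac12\Big(1+\frac1{4M^2}\Big)^k+\frac12\Big(1-\frac1{4M^2}\Big)^k\right]^N.$$
If $k=1$, the right side equals $1$. Otherwise $k\le M^2/\sqrt N$, and the right side is at most
$$\cosh\Big(\frac k{4M^2}\Big)^N\le\exp\Big(\frac{Nk^2}{32M^4}\Big)\le e^{1/32}.$$
So $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le1/8$.

*Up-and-down.* Under $\mathbb P_0$, each probe moves one position by a fair $\pm1$ step. Hence $\sum_Cj_C^2$ minus the number of probes is a martingale. A retired cell has $j_C^2=M^2$, which gives the first claim.

Under $g_\sigma$, a probe moves cell $C$ from $j$ to $j'=j\pm1$ with probability
$$\frac12\pm\frac{\sigma_C}{2(2M+\sigma_Cj)}=\frac12\cdot\frac{2M+\sigma_Cj'}{2M+\sigma_Cj}.$$
All other conditional laws are the same as under $\mathbb P_0$. The likelihood ratio of the history therefore telescopes to
$$\prod_C\Big(1+\frac{\sigma_Cj_C}{2M}\Big),$$
evaluated at the final positions. For each fixed history, its average over $\sigma$ is $1$. ∎

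### A.4 Concluding the proof

Fix either rule, and take the least $M$ with $\delta kN\ge128b$. By (5), $M\lesssim b^{1/(1+\nu)}$.

When $g=f$, each probe costs $\delta$, so the expected number of probes is at most $b/\delta$. By Markov's inequality and Lemma 2,
$$\mathbb P_0(\text{shutdown})\le\frac b{\delta J}+\frac{8b}{\delta kN}\le\frac18.$$
By Lemma 2 again, $\bar{\mathbb P}(\text{shutdown})\le1/4$.

With probability at least $1/2$, at least half of the signs are positive. So at each round of the window, with probability at least $1/4$, there has been no shutdown and at least $3N/8$ active cells are positive. In that case the context falls in a positive cell with probability at least $3w/8$.

The expected number of visits to positive cells is thus at least $3wn_Q/32$. At most $J$ of these visits are probes, and each of the others costs at least $\delta$. Therefore
$$R_1\ge\delta\Big(\frac3{32}wn_Q-J\Big)\ge\frac3{32}\,n_Q\delta^{1+\alpha}-17b.$$
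Together with (3), this yields
$$R_1\gtrsim n_Q\,b^{-\frac{1+\alpha}{1+\nu}}.\tag{6}$$
Combining (2), (4) and, in the two feedback models, (6) proves Theorem 1. ∎

The proof of (6) is unaffected if the policy is told $f$, $n_P$ and the rule.

## Appendix B. Proof of Theorem 2

We analyze the *silent run*, in which Step 3 of the algorithm is omitted. Let $\tau$ be the first round in which the test fires, with $\tau=\infty$ if it never does. The true run and the silent run agree through round $\tau$. In the silent run, records are never erased and audit rewards never influence actions.

Write $q=1/(2K|\mathcal R|)$ for the probability of tails together with a given pair $(r,i)$. Write $N_r=KC_dr^{-d}$, which bounds the number of level-$r$ units whose bins meet $\mathcal X$.

### B.1 Concentration

For an audit in round $k$, let $h_k$ be the mean reward of the audited arm at $X_k$, minus the mean of its record. For a unit $u$ in the pair test, put
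$$H_u=\sum_{k\text{ in }u}h_k,\qquad\bar h_u=\max_{k\text{ in }u}|h_k|,$$
$$\mu_u=\frac1{n_u}\sum_{k\ne k'}h_kh_{k'},\qquad V_u=\frac1{n_u^2}\sum_k(H_u-h_k)^2.$$
Bounding each summand gives
$$\max\{\mu_u,V_u\}\le(n_u-1)\bar h_u^2.\tag{7}$$
The identities $n_u\mu_u=H_u^2-\sum h_k^2$ and $n_u^2V_u=(n_u-2)H_u^2+\sum h_k^2$ give
$$\mu_u\ge H_u^2/n_u-\bar h_u^2,\qquad V_u\le H_u^2/n_u+\bar h_u^2.\tag{8}$$

**Lemma 3.** *For a universal constant $\kappa$, there is an event $\mathcal E$ of probability at least $1-1/n$ on which the following hold.*

*(a) Every complete level-$r$ record has mean within $v_r$ of the average conditional mean of its entries. The same holds, with tolerance $r$, for the rewards in every complete group of the mean test.*

*(b) In the action-driven model, for all $r$ and $s\le t$,*
$$\Big|S-\sum_u\mu_u\Big|\le\frac18\sum_uV_u+\kappa\ell\sqrt N.$$

*Proof.* (a) Whether a reward enters a given record or group is decided before that reward is seen. By the Azuma–Hoeffding inequality, the record or group started in a given round is completed and violates (a) with probability at most $2e^{-4\ell}$. Each round starts at most one of them. The total failure probability is at most $1/(2n)$.

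(b) Condition on all contexts, actions, coins and non-audit rewards of the silent run. Later contexts depend only on earlier contexts and actions, and actions do not depend on audit rewards. So, under this conditioning, the audit rewards are independent and keep their laws given their contexts. The $h_k$ and the sets of audits entering each statistic are now fixed.

Write $Z_k=h_k+\xi_k$. Then
$$S-\sum_u\mu_u=\sum_u\frac{(\sum_k\xi_k)^2-\sum_k\xi_k^2}{n_u}+\sum_u\sum_k\frac{2(H_u-h_k)}{n_u}\,\xi_k.$$
The terms of the first sum are independent and centered. They are also uniformly sub-exponential, because $|\xi_k|\le1$ and Hoeffding's inequality gives $\mathbb P\big((\sum_k\xi_k)^2>zn_u\big)\le2e^{-2z}$.

Apply Bernstein's inequality to the first sum and Hoeffding's inequality to the second. For a universal $C$, with probability at least $1-(2n)^{-4}$, their absolute values are at most $C\ell\sqrt N$ and $C\sqrt{\ell\sum_uV_u}$ respectively. The latter is at most $\frac18\sum_uV_u+2C^2\ell$. The case $N=0$ is trivial. A union bound over at most $n^3$ triples $(r,s,t)$ completes the proof. ∎

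On $\mathcal E$, a level-$r$ record built under a single reward function is within $2v_r$ of that function throughout its bin. Likewise, a group collected under a single reward function is within $2r$ of it.

It follows that **on $\mathcal E$, no test fires before the rewards change**. For the mean test, the mean residual is at most $4r$. For the pair test, $\bar h_u\le2v_r$, so (7) and Lemma 3(b) give $S\le\frac92v_r^2A+\kappa\ell\sqrt N$.

Every count below is at most $n$, so the complement of $\mathcal E$ adds at most $1$ to its expectation.

### B.2 Charging each round to a level

Call a round $t\in\mathcal W$ *wrong at level $r$* if $r>\rho_t(X_t)$ and
$$|\hat f_r^i(X_t)-g^i(X_t)|>14r\quad\text{for some }i\in I_r(X_t).\tag{9}$$
Let $W_r$ count the rounds $t\in\mathcal W$ with $t\le\tau$ that are wrong at level $r$. Let $L_r$ count the rounds $t\in\mathcal W$ with $\rho_t(X_t)\ge r$.

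**Lemma 4.** *The expected regret over the rounds $t\in\mathcal W$ with $t\le\tau$ is*
$$\lesssim\sum_{r\in\mathcal R}\Big[\min\{n_Qr^{1+\alpha},\,r\,\mathbb EL_r\}+\min\{n_Qr^{1+\alpha},\,r\,\mathbb EW_r\}+n_Q\eta\Big].$$

*Proof.* Fix $t$. Let $r$ be the largest level at which the descent stops, the round is wrong, or an audit occurs. The candidate sets are nested, so the arm played belongs to $I_r(X_t)$.

At each level $r'>r$, all estimates used have error at most $14r'$. By induction, an optimal arm is retained at each of these levels, and every retained arm is within $56r'$ of optimal. The regret of the round is therefore at most
$$112r\cdot\mathbf 1\{\operatorname{gap}(X_t)\le112r\}.$$
This bound also holds for $r=1$.

By Assumption 2, the expected number of rounds with $\operatorname{gap}(X_t)\le112r$ is $\lesssim n_Qr^\alpha$. This gives the first two terms.

The expected number of those rounds that are level-$r$ audits is $\lesssim p_rn_Qr^\alpha$. This is immediate when ticks are flagged separately. It also holds for block flags, because in the exogenous model the contexts, records and ticks do not depend on any flag. Finally, $p_rr^{1+\alpha}\le\eta$. ∎

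### B.3 Missing records

Let $U_r=\{x:\rho_{n_P+1}(x)\ge r\}$, and let $L_r'$ count the rounds $t\in\mathcal W$ with $X_t\in U_r$.

**Lemma 5.** *We have $L_r\le L'_r$ and $\mathbb EL_r=\tilde O(v_r^{-2-d})$. If $n_P\ge1$ and $\gamma<\infty$, then*
$$\mathbb EL_r'=\tilde O\big(n_Q\,v_r^{-2-d-\gamma}/n_P\big).$$

*Proof.* The set $\{x:\rho_t(x)\ge r\}$ is a union of bins of $T_{v_r}$, since $v_r$ is nondecreasing in $r$. It shrinks with $t$, since complete records are frozen. This gives $L_r\le L_r'$.

Let $\bar U_t$ be the union of those bins of this set that meet $\mathcal X$. If $X_t\in\bar U_t$ and the coin shows heads, a reward is added to a record of level at least $r$ whose bin meets $\mathcal X$. The total capacity of these records is at most
$$\Gamma=\sum_{r'\ge r}KC_d\,v_{r'}^{-d}\,m(v_{r'})=\tilde O(v_r^{-2-d}).$$
Hence $\sum_{t\le n}\mathbb P(X_t\in\bar U_t)\le2\Gamma$, which bounds $\mathbb EL_r$.

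Keeping only the terms $t\le n_P$ and using monotonicity gives $n_P\,\mathbb EP(\bar U_{n_P+1})\le2\Gamma$. Assumption 4, summed over bins, then gives
$$\mathbb P(X_t\in U_r)\le2C_\gamma v_r^{-\gamma}\,\Gamma/n_P\qquad\text{for each }t\in\mathcal W.\qquad∎$$

When $v_r=r$, Lemma 5 implies
$$\sum_r\min\{n_Qr^{1+\alpha},\,r\,\mathbb EL_r\}=\tilde O(\Psi(n_P)).\tag{10}$$
To see this, split the sum at $r=n_Q^{-1/(2+\alpha+d)}$ for the first bound of the lemma, and at $r=n_P^{-1/(2+\alpha+d+\gamma)}$ for the second.

In the action-driven model we have instead
$$r\,\mathbb EL_r'=\tilde O(n_Q\eta)\quad\text{for all }r.\tag{11}$$
For $r\le\eta$ this is trivial. For $r>\eta$ we have $v_r\asymp\sqrt{r\eta}\ge\eta$, so $r\,v_r^{-2-d-\gamma}\lesssim\eta^{-1-d-\gamma}\le\eta\,n_P$.

### B.4 Wrong records

**Lemma 6.** *In the exogenous and outcome-driven models,*
$$\mathbb EW_r=\tilde O\big(r^{-2-d}+r^{-2-\nu}/p_r\big).$$
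*In the action-driven model,*
$$\mathbb EW_r\le\mathbb EL'_r+\tilde O\big(r^{-2-\nu}/p_r+n_Qv_r^2/r^2\big).$$

*Proof.* In the first two models, each unit has one record. Call a level-$r$ unit $(B,i)$ *wrong* if its record is completed and differs from $g^i$ by more than $14r$ somewhere in $B$. On $\mathcal E$, a complete group of a wrong unit that lies entirely after $n_P$ has mean residual above $12r$ in absolute value. Such a group fires the test.

**Outcome-driven model.** On $\mathcal E$, each wrong unit has at most $2m(r)$ audits in $(n_P,\tau]$. Given the past and $X_t$, a round that is wrong at level $r$ audits a wrong unit with probability at least $qp_r$. The event $\{t\le\tau\}$ is determined before round $t$. Hence
$$qp_r\,\mathbb EW_r\le2m(r)N_r+1.$$

**Exogenous model.** Condition on all pairs $(X_t,Y_t)$ and on all of the algorithm's draws except the flags. This fixes the records and the ticks, and the flags remain independent.

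List the complete blocks of wrong level-$r$ units that lie entirely after $n_P$, in order of completion. Let $G$ be the index of the first flagged one, or the length of the list if none is flagged. Then $\mathbb EG\le1/p_r$.

A flagged block is a group. So on $\mathcal E$, at most $G$ listed blocks are completed by time $\tau$. Each wrong unit has at most two other blocks meeting $(n_P,\tau]$: one begun by time $n_P$, and one unfinished at $\tau$. A wrong round ticks a wrong unit with probability at least $q$. Therefore
$$q\,\mathbb EW_r\le m(r)\,(2N_r+1/p_r)+1.$$

**Action-driven model.** Work on $\mathcal E$. Consider the level-$r$ pair statistic with $s=n_P+1$ and $t=\min\{\tau-1,\,n_P+n_Q\}$, taken to be empty if $t<s$. It involves $N\le N_r$ units, and (1) fails for it.

Let $\phi^i=g^i-f^i$, which is $2$-Lipschitz. Every record used by this statistic was completed before the change. So an included audit of arm $i$ satisfies
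$$|h_k-\phi^i(X_k)|\le2v_r\le2r.$$
Call a unit $u=(B,i)$ *changed* if $|\phi^i(x)|>12r$ for some $x\in B$.

- In a changed unit, $|h_k-\phi^i(x)|\le4r\le|\phi^i(x)|/3$. All $h_k$ then have the same sign, and $|h_k|\ge\max\{8r,\bar h_u/2\}$. Thus $\mu_u\ge(n_u-1)\bar h_u^2/4$. By (7), $\mu_u-V_u/8\ge8r^2(n_u-1)$.
- In any other unit, $\bar h_u\le14r$. By (8), $\mu_u-V_u/8\ge-\frac98\bar h_u^2\ge-221r^2$.

Let $A_{\rm ch}$ be the number of included audits in changed units. Lemma 3(b) gives
$$S\ge8r^2A_{\rm ch}-221r^2N-\kappa\ell\sqrt N.$$
Since (1) fails,
$$A_{\rm ch}\lesssim N_r+\frac{\ell\sqrt{N_r}}{r^2}+\frac{v_r^2}{r^2}\,A.\tag{12}$$

Now take a round counted by $W_r$ with $X_t\notin U_r$. All the records it consults at level $r$ were complete before round $n_P+1$. Given the past and $X_t$, with probability at least $qp_r$ it audits an arm satisfying (9). On $\mathcal E$, that arm has $|\phi^i(X_t)|>12r$. So the audit is counted in $A_{\rm ch}$, unless it occurs in round $\tau$ itself. Hence
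$$qp_r\,(\mathbb EW_r-\mathbb EL'_r)\le\mathbb E[A_{\rm ch}\mathbf 1_{\mathcal E}]+2.$$
Insert (12), and use $\mathbb EA\le p_rn_Q$ and $r^{-d}+r^{-2-d/2}\le2r^{-2-\nu}$. ∎

### B.5 Summing the regret

**Unchanged rewards.** If $g=f$, then on $\mathcal E$ there is no alarm and no wrong round. Lemma 4, with (10) or (11), gives the first bound of Theorem 2.

**Changed rewards, up to the alarm.** We have $1/p_r\le1+r^{1+\alpha\wedge\nu}/\eta$ and $\nu\le d$. In the action-driven model we also have (11) and $v_r^2\le r\eta$. So Lemma 6 gives, in every model,
$$r\,\mathbb EW_r=\tilde O\big(r^{-1-d}+r^{\alpha\wedge\nu-\nu}/\eta+n_Q\eta\big).$$
For every $r$,
$$\min\{n_Qr^{1+\alpha},\,r^{-1-d}\}\le F$$
and
$$\min\{n_Qr^{1+\alpha},\,r^{\alpha\wedge\nu-\nu}/\eta\}\le n_Q(n_Q\eta)^{-\frac{1+\alpha}{1+\alpha\vee\nu}}.$$
In the last inequality, the second entry equals $1/\eta$ when $\nu\le\alpha$. When $\nu>\alpha$, the two entries cross at $r^{1+\nu}=1/(n_Q\eta)$. Lemma 4, with (10) or (11), now gives the claimed bound for the rounds up to $\tau$.

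**After the alarm.** An alarm by time $n_P$ has probability at most $1/n$, so it contributes at most $1$ to the expected regret. Otherwise, condition on the history through $\tau$. The restarted learner sees only rewards from $g$, uses $v_r=r$, and makes no audits.

By Lemma 3(a), with probability at least $1-1/n$ it has no wrong round. Apply the proof of Lemma 4 and the bound $\mathbb EL_r=\tilde O(r^{-2-d})$ of Lemma 5 to this learner. Its expected regret in the rest of the window is
$$\tilde O\Big(1+\sum_r\min\{n_Qr^{1+\alpha},\,r^{-1-d}\}\Big)=\tilde O(F).$$
This proves Theorem 2. ∎
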